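\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Js}{J^{\mathrm{s}}}

\title{The Price of Indistinguishability in\\ Non-Markovian Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline guarantees for Regular Decision Processes (RDPs) assume that the behaviour policy
distinguishes the automaton states, and Murjani and Patel recently gave an efficient test of
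that assumption. We determine what learning costs without it. Suppose that the number of states
per layer is bounded, and that a regular behaviour policy visits each state with probability at
least $1/C$ and has nonzero action probabilities at least $\beta$. We prove that learning an
$\varepsilon$-optimal policy at horizon $H$ takes $\beta^{-\Theta(\min\{H,\,C/\varepsilon\})}$
episodes, up to polynomial factors. The lower bound needs only two states per layer and holds
on instances that pass the test. The upper bound assumes no distinguishability and is polynomial
in $H$, with degree independent of $\varepsilon$, although evaluating a policy in the same class
is exponentially hard.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Regular Decision Process (RDP) \citep{brafman}, a finite automaton reads the actions and
observations so far, and its state determines the law of the next observation. Offline
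algorithms recover that automaton from a corpus and then plan in it \citep{regorl,deb}. Their
sample bounds depend on how often the behaviour policy visits each state, and on a
distinguishability parameter $\mu_0$ that measures how different the logged futures of two
states are. The bounds diverge as $\mu_0$ goes to zero. \citet{pec} decide whether $\mu_0$ is
positive with a search of the product automaton, called \textsc{Pec}, and use its witness to
choose an experiment that makes it positive. This leaves open how much a positive verdict is
worth to a learner who wants a good policy, and how much can be learned without one.

Consider a machine that receives one of two settings at the start of a shift and is inspected
at the end. The operator recalibrates it often. Each recalibration costs some production,
overwrites the setting, and reports whether it succeeded. The records show which initial
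setting is right only on shifts with no recalibration, and those are exponentially rare. A
manager can nevertheless run the machine almost optimally, by recalibrating until the first
success and then leaving it alone. She pays a little at run time for a fact that the records
will never supply. We ask whether such a payment is always possible, and what it costs.

It is always possible under coverage, and for bounded width we find its cost up to a constant
factor. Let each layer of the automaton have at most $w$ states, each visited with probability
at least $1/C$. Let the behaviour policy be a function of the state, with nonzero action
probabilities at least $\beta$. For fixed $w$ the minimax number of episodes is
\[
\beta^{-\Theta(\min\{H,\;C/\varepsilon\})}
\]
up to polynomial factors (Theorem~\ref{thm:main}). The horizon in the familiar exponential cost
of off-policy learning is thus replaced by $C/\varepsilon$. Equivalently, for corpus sizes $N$
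between polynomial and exponential in $H$, the best achievable suboptimality is of order
$C\log(1/\beta)/\log N$, capped at a constant (Corollary~\ref{cor:rate}).

The lower bound (\S\ref{sec:lock}) limits any strengthening of the exact theory. Its instances
have $\mu_0>0$, \textsc{Pec} separates every two of them, and the behaviour policy may be
uniform. A positive verdict therefore cannot be upgraded to a sample bound polynomial in $H$
and $1/\varepsilon$, even when every state--action pair is logged with constant probability.

The matching upper bound (\S\ref{sec:plan}) is the harder half. We fit any model whose logged
law is close to the truth, accepting that its transitions may be wrong. The policy then tracks
a tree of states that the truth might occupy, and imitates the behaviour policy when two of
them threaten to drift apart. A potential argument shows that the total cost of imitation does
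not grow with the horizon. Two further examples show that coverage cannot be weakened to
single-policy concentrability, and that the behaviour policy cannot be given memory of its own
(\S\ref{sec:scope}).

\section{Related Work}
\label{sec:related}

\paragraph{Offline guarantees.} The bound of \citet{regorl} is polynomial in $1/\mu_0$ and in
the inverse of the smallest positive occupancy $d_{\min}$. \citet{deb} measure
distinguishability in a language metric, and their bound still diverges when two states have
nearly the same logged future. \citet{regorl} also prove a lower bound with a term $H/\mu_0$,
for an $L_1$ version of the parameter. It applies when the normalized accuracy is $O(\mu_0)$, so
it is polynomial in $H$ and $1/\varepsilon$ and does not exclude a polynomial bound free of
$\mu_0$. \citet{pec} characterize the pairs of models that no corpus separates. They also
exhibit exponentially small $\mu_0$, on corridors whose far end is rarely visited. To our
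knowledge, no earlier offline bound for RDPs is subexponential in $H$ under our coverage
conditions alone.

\paragraph{Off-policy evaluation.} \citet{jia} show that evaluation under value realizability
can be exponentially hard despite good coverage. \citet{jajoo} and \citet{luo} prove
exponential lower bounds for partially observable models in which a reset erases a hidden bit
that the target policy preserves. Our lower bound uses this erasure mechanism, which we do not
claim. Those results concern evaluation, and a learner who chooses the policy is free to reset
as well. Our construction puts a price on the reset and repeats the gadget, which yields the
exponent $C/\varepsilon$. Positive results for evaluation assume mixing \citep{huwager} or that
logged futures reveal the state \citep{zhangjiang}. We assume neither.

\paragraph{Techniques.} Our distance between states is the total variation case of bicausal
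transport \citep{backhoff}, and a relative of bisimulation metrics \citep{ferns}. Tracking a
spanning tree in place of all pairs follows \citet{hk}. Falling back on the behaviour policy
under uncertainty appears, for observed states, in \citet{laroche}. That a narrow automaton can
occupy only a few scales at once is familiar from the coin problem \citep{brody}, and the model
is fitted by the method of \citet{yatracos}. The new ingredients are the recursion of
\S\ref{sec:resync} and its analysis in Lemma~\ref{lem:writeoff}.

\section{Preliminaries}
\label{sec:defs}

Fix a horizon $H$, finite sets $A$ of actions and $O$ of observations, and a known reward map
$r:O\to[0,1]$. Logarithms are natural, $\TV$ is total variation distance, and
$y^{\pm}=\max\{\pm y,0\}$.

\subsection{Logged decision processes}

\begin{definition}[Logged RDP]
A logged RDP is a tuple $M=(Q,q_1,\delta,e,\pi)$. The set $Q$ is a disjoint union of layers
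$Q_1=\{q_1\},Q_2,\dots,Q_{H+1}$, with $|Q_{H+1}|=1$. The transition function $\delta$ maps
$Q_t\times A\times O$ to $Q_{t+1}$, and we write $q\cdot ao=\delta(q,a,o)$. The emission rows
are $e(q,a)\in\Delta(O)$, and the behaviour policy is $\pi(q)\in\Delta(A)$.
\end{definition}

An episode draws $a_t\sim\pi(q_t)$ and $o_t\sim e(q_t,a_t)$, and moves to
$q_{t+1}=q_t\cdot a_to_t$. Only actions and observations are recorded, and $\Prob_M$ denotes
their law. We write $d_t(q)$ for the probability that $q_t=q$, and $A(q)$ for the support of
$\pi(q)$. The behaviour policy is \emph{regular}, that is, a function of the state, as in
\citet{regorl}.

\begin{definition}[Covered class]
For $w\ge2$, $C\ge2$ and $0<\beta\le1/2$, the class $\Cl=\Cl(w,C,\beta)$ consists of the logged
RDPs that satisfy
\[
|Q_t|\le w,\qquad d_t(q)\ge 1/C,\qquad \pi(q)(a)\ge\beta
\qquad\text{for all } t\le H,\ q\in Q_t,\ a\in A(q),
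\]
and whose return $\sum_t r(o_t)$ is at most $1$ almost surely under every policy.
\end{definition}

Coverage implies $|Q_t|\le C$, so one may always take $w\le C$. In the notation of
\citet{regorl}, one may take $C=1/\beta=\max\{2,1/d_{\min}\}$. Distinct states are allowed to
have identical or arbitrarily close logged futures.

\subsection{Minimax risk}

A policy $\sigma$ maps histories to $\Delta(A)$, and $J_M(\sigma)$ is its expected return. Its
\emph{supported return} $\Js_M(\sigma)\le J_M(\sigma)$ counts only the rewards collected before
the first action outside $A(q_t)$. The benchmark is $V^*_M=\max_\sigma\Js_M(\sigma)=V(q_1)$,
where $V=0$ on the last layer and
\[
V(q,a)=\sum_o e(q,a)(o)\bigl(r(o)+V(q\cdot ao)\bigr),\qquad V(q)=\max_{a\in A(q)}V(q,a).
\]
This is the ordinary optimal value whenever some optimal policy uses only logged actions. In
$\Cl$ every state is reachable, so
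\begin{equation}
\label{eq:range}
0\le r(o)+V(q\cdot ao)\le1\qquad\text{whenever } e(q,a)(o)>0 .
\end{equation}

A learner receives $r,w,C,\beta$ and $N$ independent episodes, and returns a policy
$\hat\sigma$. It is told neither the automaton nor $\pi$. The minimax risk is
\[
R(N)=\inf_{\text{learner}}\ \sup_{r,\ M\in\Cl}\ \E\bigl[V^*_M-J_M(\hat\sigma)\bigr],
\]
and $N(\varepsilon)$ is the least positive integer $N$ with $R(N)\le\varepsilon$.

\section{Sample Complexity Without Distinguishability}
\label{sec:main}

\begin{theorem}[Minimax sample complexity]
\label{thm:main}
There is an absolute constant $c_0$ such that, for $|A|\ge2$, $|O|\ge3$ and
$0<\varepsilon<1/24$,
\[
\frac{\beta}{2}\,\beta^{-\frac1{48}\min\{H,\;C/\varepsilon\}}
\;\le\;N(\varepsilon)\;\le\;
c_0\Bigl(\frac{HwC|A||O|}{\varepsilon}\Bigr)^{8}\,\beta^{-11\min\{H,\;w^3C/\varepsilon\}} .
\]
The upper bound holds for all $\varepsilon\in(0,1)$.
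\end{theorem}

\begin{corollary}[Logarithmic rate]
\label{cor:rate}
There are absolute constants $c_1,c_2>0$ such that, for $|A|\ge2$, $|O|\ge3$ and
$(H|A||O|)^9\le N\le\frac12\beta^{1-H/3}$,
\[
c_1\min\Bigl\{1,\frac{C\log(1/\beta)}{\log N}\Bigr\}\;\le\;R(N)\;\le\;
c_2\min\Bigl\{1,\frac{w^3C\log(1/\beta)}{\log N}\Bigr\}.
\]
\end{corollary}

The lower bounds come from Proposition~\ref{prop:lock} and the upper bounds from
Theorem~\ref{thm:transfer}. Appendix~\ref{app:assembly} fixes the parameters.

\subsection{A two-state lock}
\label{sec:lock}

Take actions $0$ and $1$, and observations $\mathrm{blank}$, $\mathrm{win}$ and $\mathrm{pay}$
with rewards $0$, $0$ and $1/H$. Any further actions copy action $0$ and are never logged, and
any further observations are never emitted. A \emph{block} with secret $\theta\in\{0,1\}$ has
three phases.
\begin{itemize}
\item One \emph{choice} step has a single state and emits $\mathrm{blank}$. Action $\theta$
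leads to the state $\mathrm{good}$, and the other action leads to $\mathrm{bad}$.
\item In each of $L$ \emph{lock} steps, action $1$ (\emph{hold}) emits $\mathrm{pay}$ and keeps
the state. Action $0$ (\emph{draw}) emits $\mathrm{win}$ with probability $1/C$ and
$\mathrm{blank}$ otherwise. After a draw the state is $\mathrm{good}$ exactly when the
observation was $\mathrm{win}$.
\item Each of $B$ \emph{payout} steps ignores the action and keeps the state. It emits
$\mathrm{pay}$ in $\mathrm{good}$ and $\mathrm{blank}$ in $\mathrm{bad}$. The two states merge
after the last of these steps.
\end{itemize}
The behaviour policy holds with probability $\beta$ in lock steps and is uniform elsewhere. In
the last two phases the probability of $\mathrm{good}$ is a convex combination of $1/2$ and
$1/C$, so both states have probability at least $1/C$.

\begin{proposition}[Lower bound]
\label{prop:lock}
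If $L$ is an integer with $1\le L\le H/3$, and $N\le\beta^{-L}/2$, then
$R(N)\ge\frac1{24}\min\{1,\lfloor C\rfloor/L\}$. This holds even if the learner knows $\pi$.
\end{proposition}

\begin{proof}
Let $B=\min\{\lfloor C\rfloor,L\}$, so that a block has at most $3L$ steps. Concatenate
$k=\lfloor H/(3L)\rfloor\ge H/(6L)$ blocks with independent uniform secrets
$\theta_1,\dots,\theta_k$, and pad with single-state steps that emit $\mathrm{blank}$. Every
such instance lies in $\Cl(2,C,\beta)$. An optimal policy chooses $\theta_j$ and holds, and
earns $(L+B)/H$ in each block.

Consider the episode played by the learned policy. Let $W_j$ be the event that its choice in
block $j$ differs from $\theta_j$, and let $n_j$ be its number of draws in that block. On $W_j$
the payout is lost unless some draw wins, and the expected number of wins is $\E[n_j]/C$. Since
$B\le C$, the expected loss in block $j$, in units of $1/H$, is at least
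\begin{equation}
\label{eq:blockloss}
\E[n_j]+B\bigl(\Prob(W_j)-\E[n_j]/C\bigr)\;\ge\;B\,\Prob(W_j).
\end{equation}

Let $F_j$ be the event that every logged episode draws at least once in block $j$. Then
$\Prob(F_j)\ge1-N\beta^L\ge1/2$. Lock emissions do not depend on the state, and a draw
overwrites the state. Flipping $\theta_j$ therefore preserves the likelihood of every corpus in
$F_j$. Given the corpus, it also preserves the law of the played episode up to and including
the choice in block $j$. Hence $\Prob(W_j)\ge\Prob(F_j)/2\ge1/4$. The loss averaged over the
secrets is at least $kB/(4H)\ge B/(24L)$.
\end{proof}

The two states of any layer are separated by holding until the payout, so $\mu_0>0$. The same
history shows that instances with different secrets are not $\pi$-equivalent in the sense of
\citet{pec}. \textsc{Pec} returns a witness for each such pair, and the two emission rows at
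the witness have disjoint supports. At $\beta=1/2$ and $C=2$ the behaviour policy is uniform,
every state--action pair has probability at least $1/4$, and
$2^{\Omega(\min\{H,1/\varepsilon\})}$ episodes are still required.

\begin{remark}[Evaluation and plug-in planning]
\label{rem:plugin}
Take one block with $C=2$ and $L=B=(H-1)/2$. Telling the two secrets apart takes
$\Omega(\beta^{-L})$ episodes, and the optimal policy for either loses $B/H\approx1/2$ under
the other. Evaluating that policy, or planning as though the fitted secret were correct,
therefore needs a corpus exponential in $H$ at constant accuracy. Drawing until the first win
loses $O(1/H)$ with no data.
\end{remark}

\section{Planning Under an Unidentified Model}
\label{sec:plan}

This section extends the last policy of Remark~\ref{rem:plugin} to all of $\Cl$. A general
model has no reset action, its states need not merge, and its fitted transitions may be wrong
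in every layer.

\subsection{Coupled product automaton}

Let $s=(x,y)$ be a pair of states in layer $t$, from one logged RDP or from two, and write
$s\cdot ao=(x\cdot ao,\,y\cdot ao)$. Each state uses the transitions, emissions and behaviour
policy of its own model. Add a failure point $\dagger$, and extend every function $f$ on pairs
by $f(\dagger)=1$.

\begin{definition}[Coupling kernels and distance]
For $a\in A(x)\cap A(y)$, the kernel $K_a$ selects $o$ with probability
$\min\{e(x,a)(o),e(y,a)(o)\}$ and moves to $s\cdot ao$. For $a$ in exactly one of $A(x)$ and
$A(y)$, it moves to $\dagger$. The kernel $K$ selects $a$ with probability
$\min\{\pi(x)(a),\pi(y)(a)\}$ and applies $K_a$. In both kernels all remaining mass goes to
$\dagger$. Write $Kf(s)$ for the expectation of $f$ after one step, and define
\[
\rho_{H+1}=0,\qquad \rho_t=K\rho_{t+1}.
\]
\end{definition}

Thus $\rho_t(x,y)\in[0,1]$ is the probability that coupled logged runs from $x$ and $y$ ever
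disagree. It is symmetric and vanishes on the diagonal. As measures,
\begin{equation}
\label{eq:dom}
K(s,\cdot)\ge\beta K_a(s,\cdot)\qquad\text{for every }a\in A(x)\cup A(y),
\end{equation}
because $K$ selects a common action with probability at least $\beta$, and has mass at least
$\beta$ at $\dagger$ when $A(x)\ne A(y)$. Appendix~\ref{app:coupling} proves the following two
lemmas.

\begin{lemma}[Gluing along a tree]
\label{lem:glue}
Let $T$ be a tree whose vertices are states of layer $t$, and let $f_s\ge0$ be a function on
pairs of layer $t+1$ for each edge $s$. Put $m(a)=\min_x\pi(x)(a)$ and
$m_a(o)=\min_x e(x,a)(o)$, with minima over the vertices. For every $a$ with $m(a)>0$,
\begin{equation}
\label{eq:glue1}
1-\sum_o m_a(o)+\sum_o m_a(o)\sum_{s\in T}f_s(s\cdot ao)\;\le\;\sum_{s\in T}K_af_s(s).
\end{equation}
With sums over those $a$,
\begin{equation}
\label{eq:glue2}
1-\sum_a m(a)+\sum_a m(a)\sum_{s\in T}K_af_s(s)\;\le\;\sum_{s\in T}Kf_s(s).
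\end{equation}
Moreover, each $\rho_t$ satisfies the triangle inequality.
\end{lemma}

\begin{lemma}[Matching states]
\label{lem:match}
Let $M,\hat M\in\Cl$ and $\zeta=\rho_1(q_1,\hat q_1)$. Then
$\zeta\le4H\,\TV(\Prob_M,\Prob_{\hat M})$, and every $q\in Q_t$ has a partner
$\psi(q)\in\hat Q_t$ with $\rho_t(q,\psi(q))\le C\zeta$.
\end{lemma}

The map $\psi$ need not commute with the transitions. Each step can introduce a small error,
and by \eqref{eq:dom} each later off-policy step can multiply its expected size by as much as
$1/\beta$. A step of the behaviour policy does not increase it, since $\rho_t=K\rho_{t+1}$.

\subsection{A linear-time planning procedure}
\label{sec:resync}

The procedure \textsc{Resync} takes a model $\hat M\in\Cl$, a slope $\Lambda>1$ and a tolerance
$\tau>0$. In this subsection and the next, all states and values belong to $\hat M$. The cost
of imitating the behaviour policy at step $t$ is at most
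\[
c_t=\max_{x\in\hat Q_t}\Bigl(V(x)-\sum_a\pi(x)(a)V(x,a)\Bigr).
\]
The bracket is nonnegative. Its expectation along a logged episode, summed over $t$, telescopes
to $V^*_{\hat M}-J_{\hat M}(\pi)\le1$. Every state has probability at least $1/C$, so
\begin{equation}
\label{eq:budget}
\sum_{t=1}^H c_t\le C .
\end{equation}

\paragraph{Reserves.} Each pair $s=(x,y)$ receives a reserve $D_t(s)$, which pays for not
knowing which of its states is the right one. Let
$\mathcal K(s)=\{K\}\cup\{K_a:a\in A(x)\cup A(y)\}$. Set $D_{H+1}=0$, and for $t=H,\dots,1$ set
\begin{align*}
\tilde D_t(s)&=\min\Bigl\{c_t+KD_{t+1}(s),\ \max_{K'\in\mathcal K(s)}K'D_{t+1}(s)\Bigr\},\\
g_t&=\max_{s\in\hat Q_t\times\hat Q_t}\bigl(\tilde D_t(s)-\Lambda\rho_t(s)\bigr),\\
D_t(s)&=\bigl(\tilde D_t(s)-g_t\bigr)^+ .
\end{align*}
A pair either pays for a step of imitation or accepts the worst action. It \emph{raises an
alarm} when the first entry of the minimum is strictly smaller than the second. By induction
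$\tilde D_t$ and $D_t$ are symmetric and vanish on the diagonal, so $g_t\ge0$. By construction,
\begin{equation}
\label{eq:reserve}
KD_{t+1}\le\tilde D_t\le D_t+g_t,\qquad 0\le D_t\le\Lambda\rho_t .
\end{equation}
We call $g_t$ the \emph{write-off}. It keeps the reserve of a very close pair negligible, so
that such pairs can be admitted at every step.

\paragraph{The policy.} The policy stores the state $z$ that $\hat M$ assigns to the history,
and a tree $T$ on a set $S\ni z$ of states of the current layer. Initially $S=\{\hat q_1\}$.
\begin{enumerate}
\item If some edge of $T$ raises an alarm, draw $a\sim\pi(z)$. Otherwise play an action
$a^*\in A(z)$ with $V(z,a^*)=V(z)$.
\item After observing $o$, replace $z$ by $z\cdot ao$ and each edge $s$ by $s\cdot ao$. The
result is a connected multigraph on $S\cdot ao$. Keep a spanning tree of it.
\item Attach each state outside $S\cdot ao$ that lies within $\rho_{t+1}$-distance $\tau$ of
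$S\cdot ao$, using one edge of length at most $\tau$.
\end{enumerate}
Ties are broken by a fixed rule. By \eqref{eq:reserve}, the new tree $T'$ satisfies
\begin{equation}
\label{eq:update}
\sum_{s\in T'}D_{t+1}(s)\;\le\;\sum_{s\in T}D_{t+1}(s\cdot ao)+w\Lambda\tau .
\end{equation}
All tables are computed in $O(Hw^2|A||O|)$ arithmetic operations, in one backward pass over the
layered product of $\hat M$ with itself.

\subsection{The total write-off}

\begin{lemma}[Horizon-free write-off]
\label{lem:writeoff}
With $n=\binom w2+1$,
\[
\sum_{t=1}^H g_t\;\le\;\frac{n\,C\,\bigl(1+\log(1/\beta)\bigr)}{\log\Lambda}.
\]
\end{lemma}

\begin{proof}
For $\lambda\in[1,\Lambda]$ define, with maxima over the pairs of layer $t$,
\[
G_t(\lambda)=\max_s\bigl(D_t(s)-\lambda\rho_t(s)\bigr),\qquad
\tilde G_t(\lambda)=\max_s\bigl(\tilde D_t(s)-\lambda\rho_t(s)\bigr).
\]
The potential is $\Phi_t=\int_1^\Lambda G_t(\lambda)\,d\lambda/\lambda$. Diagonal pairs give
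$G_t\ge0$, and $G_{H+1}=0$. We show that a write-off lowers the function at every slope, whereas
a step of the recursion raises it appreciably only near its breakpoints.

First,
\begin{equation}
\label{eq:drop}
G_t(\lambda)+g_t\le\tilde G_t(\lambda).
\end{equation}
Indeed, if $D_t(s)>0$ then $D_t(s)+g_t=\tilde D_t(s)$. If $D_t(s)=0$ then
$D_t(s)-\lambda\rho_t(s)+g_t\le g_t=\tilde G_t(\Lambda)\le\tilde G_t(\lambda)$.

Next, $D_{t+1}-\lambda\rho_{t+1}\le G_{t+1}(\lambda)$ holds on pairs, and also at $\dagger$,
where the left side is $1-\lambda\le0$. Applying $K$ and using $\tilde D_t\le c_t+KD_{t+1}$
gives
\begin{equation}
\label{eq:crude}
\tilde G_t(\lambda)\le G_{t+1}(\lambda)+c_t .
\end{equation}

The function $G_{t+1}$ is a maximum of at most $n$ distinct affine functions. Hence
$[1,\Lambda]$ splits into at most $n$ intervals $[\lambda_-,\lambda_+]$, on each of which a
single pair $s^*$ attains the maximum. We claim that on such an interval
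\begin{equation}
\label{eq:fine}
\tilde G_t(\lambda)\le G_{t+1}(\lambda)+c_t\,\lambda/\lambda_+
\qquad\text{for }\lambda_-/\beta\le\lambda\le\lambda_+ .
\end{equation}
On the pairs of layer $t+1$ and at $\dagger$, let $X=D_{t+1}-D_{t+1}(s^*)$ and
$Y=\rho_{t+1}-\rho_{t+1}(s^*)$. Maximality of $s^*$ at both endpoints gives $X\le\lambda_-Y$
and $X\le\lambda_+Y$, and therefore $X\le\lambda_-Y^+-\lambda_+Y^-$.

Fix a pair $s$ of layer $t$, and let $K'\in\mathcal K(s)$ maximize $K'D_{t+1}(s)$. Put
$\alpha=\lambda/\lambda_+$ and $\bar K=\alpha K+(1-\alpha)K'$. By \eqref{eq:dom},
$\alpha K\le\bar K\le K/\beta$ at $s$. Evaluating at $s$,
\[
\bar KX\;\le\;\frac{\lambda_-}{\beta}\,KY^+-\alpha\lambda_+\,KY^-\;\le\;\lambda\,KY
\;=\;\lambda\bigl(\rho_t(s)-\rho_{t+1}(s^*)\bigr).
\]
A minimum is at most any convex combination of its entries, so
\[
\tilde D_t(s)\le\alpha c_t+\bar KD_{t+1}(s)
=\alpha c_t+D_{t+1}(s^*)+\bar KX(s)
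\le\alpha c_t+G_{t+1}(\lambda)+\lambda\rho_t(s).
\]
This proves \eqref{eq:fine}.

Now integrate $\tilde G_t-G_{t+1}$ against $d\lambda/\lambda$ over one interval. The part below
$\lambda_-/\beta$ contributes at most $c_t\log(1/\beta)$ by \eqref{eq:crude}, and the rest
contributes at most $c_t$ by \eqref{eq:fine}. Adding the intervals and using \eqref{eq:drop},
\[
g_t\log\Lambda\;\le\;\Phi_{t+1}-\Phi_t+n\,c_t\bigl(1+\log(1/\beta)\bigr).
\]
Sum over $t$, and use $\Phi_{H+1}=0$, $\Phi_1\ge0$ and \eqref{eq:budget}.
\end{proof}

\subsection{The guarantee in the true model}

\begin{theorem}[Transfer]
\label{thm:transfer}
Let $M,\hat M\in\Cl$ satisfy $\rho_1(q_1,\hat q_1)\le\zeta$. Let $\Lambda>1$ and $\tau>0$ with
$2C\zeta\le\tau\le\beta$. The policy $\sigma$ that \textsc{Resync} builds from $\hat M$
satisfies $\Js_M(\sigma)\ge V^*_{\hat M}-\mathcal E$, where
\[
\mathcal E=\frac{w^3C\bigl(1+\log(1/\beta)\bigr)}{2\log\Lambda}
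+Hw\Lambda\tau+\frac{2HC\zeta}{\beta\tau}.
\]
Consequently $|V^*_M-V^*_{\hat M}|\le\mathcal E$ and $J_M(\sigma)\ge V^*_M-2\mathcal E$.
\end{theorem}

\begin{proof}
Take $\psi$ from Lemma~\ref{lem:match}, and put
\[
\nu=w\Lambda\tau+\frac{2C\zeta}{\beta\tau},\qquad
\mathcal E_t=\sum_{i=t}^H\bigl((w-1)g_i+\nu\bigr).
\]
Let $U_t\ge0$ be the expected supported return of $\sigma$ in $M$ from step $t$ onwards, when
the true state is $q$ and the policy stores $z$ and a tree $T$ on $S$. We show by backward
induction that
\begin{equation}
\label{eq:invariant}
\psi(q)\in S\quad\Longrightarrow\quad U_t\ge V(z)-\sum_{s\in T}D_t(s)-\mathcal E_t .
\end{equation}
Both sides vanish at $t=H+1$. Let $t\le H$ and $\psi(q)\in S$, and write $s_0=(q,\psi(q))$.

\emph{A fixed action.} Let $a$ belong to $A(x)$ for every $x\in S$. Since
$\rho_t(s_0)\le C\zeta<\beta$, we have $A(q)=A(\psi(q))$, so $a\in A(q)$. Adjoin the vertex $q$
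and the edge $s_0$ to $T$, and let $m_a(o)$ be the minimum emission probability over this larger
tree. Let $f=2\rho_{t+1}/\tau$ on pairs. For each $o$ with $m_a(o)>0$, the continuation after
$ao$ satisfies
\begin{equation}
\label{eq:step}
r(o)+U_{t+1}\;\ge\;r(o)+V(z\cdot ao)-\sum_{s\in T}D_{t+1}(s\cdot ao)-f(s_0\cdot ao)
-w\Lambda\tau-\mathcal E_{t+1}.
\end{equation}
If $f(s_0\cdot ao)\ge1$, this holds because the right side is nonpositive by \eqref{eq:range}.
Otherwise the triangle inequality through $q\cdot ao$ gives
\[
\rho_{t+1}\bigl(\psi(q)\cdot ao,\ \psi(q\cdot ao)\bigr)\le\tau/2+C\zeta\le\tau .
\]
Then $\psi(q\cdot ao)$ is a vertex of the next tree, and \eqref{eq:step} follows from the
induction hypothesis and \eqref{eq:update}.

Multiply \eqref{eq:step} by $m_a(o)$ and sum over $o$. Since $m_a\le e(q,a)$, the left side is
at most $U_t(a)$, the return conditional on playing $a$. Since $m_a\le e(z,a)$,
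\eqref{eq:range} gives
\[
\sum_o m_a(o)\bigl(r(o)+V(z\cdot ao)\bigr)\ge V(z,a)-\Bigl(1-\sum_o m_a(o)\Bigr).
\]
Apply \eqref{eq:glue1} to the larger tree, with $f$ on $s_0$ and $D_{t+1}$ on the other edges.
By \eqref{eq:dom}, $K_af(s_0)\le(2/\tau)K_a\rho_{t+1}(s_0)\le2C\zeta/(\beta\tau)$. Hence
\begin{equation}
\label{eq:action}
U_t(a)\;\ge\;V(z,a)-\sum_{s\in T}K_aD_{t+1}(s)-\nu-\mathcal E_{t+1}.
\end{equation}

\emph{The action of the policy.} We now show that
\begin{equation}
\label{eq:goal}
U_t\;\ge\;V(z)-\sum_{s\in T}\tilde D_t(s)-\nu-\mathcal E_{t+1}.
\end{equation}
Suppose that no edge raises an alarm, so that $\tilde D_t(s)\ge K'D_{t+1}(s)$ for all $s\in T$
and $K'\in\mathcal K(s)$. If $a^*$ is supported at every vertex, \eqref{eq:action} gives
\eqref{eq:goal}. If it is not, then some edge $s$ has $a^*$ supported at exactly one end,
because $a^*\in A(z)$. For that edge $\tilde D_t(s)\ge K_{a^*}D_{t+1}(s)=1$, and the right side
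of \eqref{eq:goal} is nonpositive.

Suppose instead that some edge raises an alarm, and let $m(a)=\min_{x\in S}\pi(x)(a)$. Since
$m\le\pi(z)$, we have $U_t\ge\sum_a m(a)U_t(a)$ and
\[
\sum_a m(a)V(z,a)\ge V(z)-c_t-\Bigl(1-\sum_a m(a)\Bigr).
\]
Combining these with \eqref{eq:action}, and with \eqref{eq:glue2} for $T$, gives
\[
U_t\ge V(z)-c_t-\sum_{s\in T}KD_{t+1}(s)-\nu-\mathcal E_{t+1}.
\]
The alarmed edge has $\tilde D_t=c_t+KD_{t+1}$, and every other edge has
$\tilde D_t\ge KD_{t+1}$. Thus \eqref{eq:goal} holds in this case too.

Since $\tilde D_t\le D_t+g_t$ and $T$ has at most $w-1$ edges, \eqref{eq:goal} implies
\eqref{eq:invariant}. At $t=1$ the tree has no edges and $\psi(q_1)=\hat q_1$, so
$\Js_M(\sigma)\ge V^*_{\hat M}-\mathcal E_1$. Lemma~\ref{lem:writeoff} and $(w-1)n\le w^3/2$
give $\mathcal E_1\le\mathcal E$.

In particular $V^*_M\ge V^*_{\hat M}-\mathcal E$. The hypotheses are symmetric in the two
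models, so also $V^*_{\hat M}\ge V^*_M-\mathcal E$, and the remaining claims follow.
\end{proof}

\section{Scope of the Assumptions}
\label{sec:scope}

In a Markov decision process it suffices to cover the state--action pairs of one optimal
policy, and the behaviour policy may depend on the whole history. Neither relaxation is
available here.

\begin{proposition}[Single-policy concentrability]
\label{prop:single}
For $H=\ell+2$ with $\ell\ge1$, there are two RDPs with at most $H$ states per layer, logged by
the uniform policy on two actions, with the following properties. In each, every state--action
pair of a deterministic optimal policy has logged probability at least $1/4$. Every learner
with $N\le\frac12\exp(\ell/8)$ has expected loss at least $1/32$ on one of them.
\end{proposition}

\begin{proof}
The observations are the rewards. A first action equal to the secret $\theta$ enters a safe
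branch, and the other action enters a watched branch. In each of the next $\ell$ steps, action
$1$ pays $1/(2\ell)$ and action $0$ pays nothing, and the watched branch counts the uses of
action $1$. The last step pays $1/2$, except that it pays nothing in the watched branch when
the count exceeds $3\ell/4$.

The optimal value is $1$, and the safe branch has a single state per layer, which gives the
coverage claim. Every return in the watched branch is at most $7/8$. An episode that uses
action $1$ at most $3\ell/4$ times in the middle steps has the same likelihood under both
secrets. By Hoeffding's inequality, the whole corpus is of this kind with probability at least
$1-N\exp(-\ell/8)\ge1/2$. Under a uniform secret, the learner therefore enters the watched
branch with probability at least $1/4$.
\end{proof}

\begin{proposition}[A behaviour policy with memory]
\label{prop:memory}
There are two RDPs with $H=4$ and two states per layer, and a history-dependent behaviour
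policy that logs every state--action pair of each with probability at least $1/4$, such that
every learner has expected loss at least $1/8$ on one of them at every sample size.
\end{proposition}

\begin{proof}
Take one block with $L=2$, $B=1$ and $C=2$. Let the behaviour policy be uniform, except that
its second lock action is the opposite of its first. In each two-state layer the state is a
fair bit independent of the current action, which gives the coverage claim. Every episode
contains a draw, so both secrets induce the same logged law. The learner's choice is wrong with
probability $1/2$, and \eqref{eq:blockloss} bounds the loss below by $B/(2H)=1/8$.
\end{proof}

This pair is $\pi$-equivalent. It sharpens the T-maze of \citet{pec}, which covers every state
but leaves one action unlogged.

\section{Limitations}
\label{sec:limits}

The exponents in Theorem~\ref{thm:main} match for each fixed width and differ by a factor
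$O(w^3)$ in general. Without a width bound, the exponent lies between the orders
$\min\{H,C/\varepsilon\}$ and $\min\{H,C^4/\varepsilon\}$, and we do not know its true
dependence on $C$. The polynomial factor is not optimized. The learner is given valid bounds
$w$, $C$ and $\beta$. \textsc{Resync} is efficient, but the model is fitted by exhaustive
search. An efficient fit is unlikely in general, because automata of width two can encode noisy
parity \citep{kearns}. The results are worst-case, so the earlier bounds remain better on
instances with large $\mu_0$.

\section{Conclusion}

We have determined, for bounded width, the exponent of offline policy learning in covered RDPs
when no margin of distinguishability is assumed. The effective horizon is
$\min\{H,C/\varepsilon\}$. The lower bound holds on instances that pass the exact test, and the
upper bound holds on instances that fail it, so the verdict of the test does not change this
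order. A learner can leave the automaton unidentified and pay for the ambiguity at run time, at
a price that falls only logarithmically with the size of the corpus.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Materials}

\section{Proofs of the coupling lemmas}
\label{app:coupling}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Let distributions $p_x$ on a finite set be indexed by the vertices, and direct the edges away
from a root $z$. Following the path from $z$ to a minimizing vertex gives, for each point $i$,
\[
p_z(i)-\min_x p_x(i)\le\sum_{(x,y)\in T}\bigl(p_x(i)-p_y(i)\bigr)^+ .
\]
Summing over $i$ yields $1-\sum_i\min_x p_x(i)\le\sum_{(x,y)\in T}\TV(p_x,p_y)$.

With $p_x=e(x,a)$, this bounds $1-\sum_o m_a(o)$ by the total mass that $K_a$ sends from the
edges to $\dagger$. In addition, $m_a(o)$ is at most the probability with which $K_a$ selects
$o$ at any edge. These two facts give \eqref{eq:glue1}. The same argument with $p_x=\pi(x)$
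gives \eqref{eq:glue2}.

The triangle inequality is trivial in layer $H+1$. For $t\le H$, take the path with vertices
$x,y,z$. Since $\rho_{t+1}\le1$, replacing pairwise minima by three-way minima gives
\[
\rho_t(x,z)\le1-\sum_a m(a)+\sum_a m(a)\Bigl(1-\sum_o m_a(o)
+\sum_o m_a(o)\,\rho_{t+1}(x\cdot ao,z\cdot ao)\Bigr).
\]
Apply the triangle inequality in layer $t+1$, and then \eqref{eq:glue1} and \eqref{eq:glue2}
with $f_s=\rho_{t+1}$. The right side is at most $\rho_t(x,y)+\rho_t(y,z)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
Write $P=\Prob_M$ and $\hat P=\Prob_{\hat M}$, and view an episode as a string of $2H$ symbols.
The chain $K$, started at $(q_1,\hat q_1)$, produces a prefix $v$ without failing with
probability at most $\min\{P(v),\hat P(v)\}$. It then fails at the next symbol with probability
$\TV(P(\cdot\mid v),\hat P(\cdot\mid v))$. If $P(v)\ge\hat P(v)>0$, then for each next symbol
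$i$,
\[
P(vi)-\hat P(vi)\ge\hat P(v)\bigl(P(i\mid v)-\hat P(i\mid v)\bigr).
\]
Summing positive parts shows that failure immediately after $v$ has probability at most
$\sum_i|P(vi)-\hat P(vi)|$. The case $\hat P(v)\ge P(v)>0$ is symmetric. The prefixes of one
length contribute at most $2\,\TV(P,\hat P)$, and there are $2H$ lengths. This proves the first
claim.

Let $\omega_t(q,x)$ be the probability that the chain is at $(q,x)$ in layer $t$. Then
$\sum_x\omega_t(q,x)\le d_t(q)$, and
\[
\zeta=\sum_{q\in Q_t}\Bigl(d_t(q)-\sum_x\omega_t(q,x)+\sum_x\omega_t(q,x)\rho_t(q,x)\Bigr)
\;\ge\;\sum_{q\in Q_t}d_t(q)\min_x\rho_t(q,x),
\]
where the inequality uses $\rho_t\le1$. The second claim follows from $d_t(q)\ge1/C$.
\end{proof}

\section{Fitting a model}
\label{app:fit}

\begin{lemma}[Minimum-distance estimate]
\label{lem:fit}
Let $\Gamma=Hw|A||O|$ and $\eta,p\in(0,1)$. From
$O\bigl(\eta^{-2}(\Gamma\log(\Gamma/\eta)+\log(1/p))\bigr)$ episodes of any $M\in\Cl$, one can
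select $\hat M\in\Cl$ such that $\TV(\Prob_M,\Prob_{\hat M})\le\eta$ with probability at least
$1-p$.
\end{lemma}

\begin{proof}
Number the states of each layer, and partition $\Cl$ into cells. Two models share a cell when
they have the same layer sizes and transitions, and their emission and action probabilities
fall in the same intervals of a grid of mesh $\eta/(3H(|A|+|O|))$. Coupling step by step shows
that the logged laws within a cell are at distance at most $\eta/6$. Choose one member of each
nonempty cell, with laws $P_1,\dots,P_k$. Then $\log k=O(\Gamma\log(\Gamma/\eta))$.

Score each $P_i$ by its largest discrepancy from the empirical frequencies on the $k^2$ events
$\{h:P_j(h)>P_l(h)\}$, and select a model of least score. If $N\ge8\eta^{-2}\log(2k^2/p)$, then
by Hoeffding's inequality all these frequencies are within $\eta/4$ of their means with
probability at least $1-p$. The representative of the true cell then has score at most
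$\eta/6+\eta/4$, and so does the selected model. One of the events attains the distance between
these two laws, so that distance is at most $5\eta/6$. Adding $\eta/6$ completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}}
\label{app:assembly}

\paragraph{The lower bound.} Let $u=\min\{H,C/\varepsilon\}/48$ and $L=\lceil u\rceil-1$. If
$L=0$, the claimed bound is at most $1/2$. Otherwise $1\le L\le H/3$ and
$\lfloor C\rfloor/L>24\varepsilon$. Proposition~\ref{prop:lock} then gives $R(N)>\varepsilon$
for all $N\le\beta^{-L}/2$, and $L\ge u-1$.

\paragraph{The exponent $w^3C/\varepsilon$.} Set
\[
\log\Lambda=\frac{2w^3C(1+\log(1/\beta))}{\varepsilon},\qquad
\tau=\frac{\varepsilon}{16Hw\Lambda},\qquad
\zeta=\frac{\beta\tau\varepsilon}{32HC},\qquad
\eta=\frac{\zeta}{4H}.
\]
Then $2C\zeta\le\tau\le\beta$ and
$\mathcal E=\varepsilon/4+\varepsilon/16+\varepsilon/16=3\varepsilon/8$. Fit $\hat M$ by
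Lemma~\ref{lem:fit} with $p=\varepsilon/4$, and run \textsc{Resync}. When the fit succeeds,
Lemma~\ref{lem:match} and Theorem~\ref{thm:transfer} bound the loss by $3\varepsilon/4$. The
loss is always at most $1$, so its expectation is at most $\varepsilon$.

Since $\log y=O(y^{1/8})$ and $p\ge\eta$, the number of episodes is
$O(\Gamma^{9/8}\eta^{-17/8})$, where
\[
\eta^{-1}=\frac{2048\,H^3wC\Lambda}{\beta\varepsilon^2}.
\]
From $\beta\le1/2$ we get $\Lambda\le\beta^{-5w^3C/\varepsilon}$. As $w^3C/\varepsilon\ge16$, it
follows that $(\Lambda/\beta)^{17/8}\le\beta^{-11w^3C/\varepsilon}$. Each remaining parameter
appears with exponent less than $8$.

\paragraph{The exponent $H$.} Consider the policy that always plays an optimal supported action
$a^*$ of $\hat M$. We claim that its supported return from true state $q$ and fitted state $z$
satisfies
\[
U_t\ge V(z)-\beta^{-(H-t+1)}\rho_t(q,z).
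\]
This is trivial at $t=H+1$. If $a^*\notin A(q)$, then $\rho_t(q,z)\ge\beta$ and the right side
is nonpositive. Otherwise, weight each observation by $\min\{e(q,a^*)(o),e(z,a^*)(o)\}$. The
induction hypothesis and \eqref{eq:range} give
$U_t\ge V(z)-\beta^{-(H-t)}K_{a^*}\rho_{t+1}(q,z)$, and \eqref{eq:dom} proves the claim.

Exchanging the two models, as in Theorem~\ref{thm:transfer}, bounds the loss by
$2\beta^{-H}\rho_1(q_1,\hat q_1)$. With $\eta=3\varepsilon\beta^H/(32H)$ and $p=\varepsilon/4$,
the expected loss is at most $\varepsilon$. The number of episodes is
$O\bigl(\Gamma^{9/8}(H/\varepsilon)^{17/8}\beta^{-17H/8}\bigr)$. Using the better of the two
learners proves Theorem~\ref{thm:main}. \qed

\paragraph{The rate.} For the lower bound, take $L=\lceil\log(2N)/\log(1/\beta)\rceil$ in
Proposition~\ref{prop:lock}. The hypothesis on $N$ gives $L\le H/3$. Either $L=1$, in which
case $R(N)\ge1/24$, or $L\le4\log N/\log(1/\beta)$. Both cases give the stated bound.

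For the upper bound, the factor $c_0(wC/\varepsilon)^8$ can be absorbed into the exponential.
Hence, for an absolute constant $c$ and all $\varepsilon\in(0,1)$,
\[
N(\varepsilon)\le(H|A||O|)^8\,\beta^{-cw^3C/\varepsilon}\le N^{8/9}\beta^{-cw^3C/\varepsilon}.
\]
Take $\varepsilon=9cw^3C\log(1/\beta)/\log N$. If $\varepsilon<1$, then $N(\varepsilon)\le N$,
and so $R(N)\le\varepsilon$ because $R$ is nonincreasing. In every case $R(N)\le1$. This proves
Corollary~\ref{cor:rate}. \qed

\end{document}
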